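# Short Proofs for Assortment Optimization and Pricing under the Multinomial Logit Model with Impatient Customers

Claude

*Autonomous unpublished manuscript*

Gao et al. (2021) showed that, under the multinomial logit model with impatient customers, the unconstrained assortment problem has an optimal solution that assigns products to stages by revenue thresholds. We prove this theorem from one observation: dividing the products of two successive nonempty stages between those stages is a problem of maximizing a single ratio, just as in the standard multinomial logit model. We also give short proofs of the two principal approximation results of that paper. When all products have the same price sensitivity, the 87.8% guarantee for pricing in a single stage follows from the trapezoid rule and a scalar inequality. Under a constraint on total space, a single shortest path computation yields a fully polynomial-time approximation scheme. With $n$ products and $m$ stages, its running time bound is smaller than the original one by a factor of $nm$. *Dated January 2027.*

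## 1. Introduction

Customers often see an assortment one page at a time, buy as soon as something is good enough, and give up after a few pages. Gao et al. (2021) captured this behavior with the multinomial logit model with impatient customers. In their model, the products shown in one stage affect the revenue from every later stage. Nevertheless, their main structural theorem says that, in the absence of constraints, it is optimal to sort the products by revenue and cut the sorted list into consecutive blocks. This theorem is the basis of their polynomial-time algorithm.

Our purpose is to give a simpler proof of this theorem. Since their two approximation guarantees have the longest proofs in the paper, we simplify those as well. All of our arguments start from the definition of the model and use none of their results. When we cite their numbered statements, we refer to the version dated October 12, 2020.

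### 1.1 Main Contributions

*Assortment Optimization.* We prove their Theorem 3.1 in full, allowing tied revenues and empty stages (Theorem 3.1). The original proof has four components:

- explicit formulas for the thresholds;
- three identities for the effect of moving a product (their Lemma 3.2 and Appendix B);
- a reduction that removes empty stages;
- two set inclusions, with separate treatment of the last stage and of unoffered products.

We keep their idea of perturbing an optimal solution that places products as early as possible, but need none of these components. Clearing the denominator of one ratio orders any two successive nonempty stages. The unoffered products simply form one more stage, which no customer reaches.

*Joint Pricing and Assortment Optimization.* We prove their Theorem 4.4, the 87.8% guarantee under a common price sensitivity (Theorem 4.1). Their Appendix F obtains an upper bound on the optimal revenue through an auxiliary nonlinear program. It proves by induction that the maximizer is interior, analyzes the first-order conditions, and lets the number of stages grow without bound. We reach the same upper bound directly by recognizing a trapezoid sum. The remaining scalar inequality, which they check from a plot and a tail estimate, reduces to evaluating two logarithms.

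*Space Constraints.* We prove their Theorem 5.2, a fully polynomial-time approximation scheme (FPTAS) under a constraint on total space, and save a factor of $nm$ in the running time bound (Theorem 5.1). They use one dynamic program to generate candidate assortments and another to combine them, with monotonicity lemmas for both. We use one acyclic graph and bound the rounding error along a path.

### 1.2 Literature Review

The closest work is Gao et al. (2021), and we know of no other proofs of these three theorems. For a single stage, the optimality of revenue-ordered assortments is due to Gallego et al. (2004) and Talluri and van Ryzin (2004). Liu et al. (2020) redraw the outside option in each stage, which makes the problem NP-hard. Flores et al. (2019) and Berbeglia et al. (2026) establish revenue ordering within each level of a different sequential model, in which the level of every product is given.

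Our tools are classical. Linearizing a ratio at its optimal value goes back at least to Dinkelbach (1967). Rusmevichientong et al. (2010) apply it to the standard logit model, and Gao et al. (2021, Appendix N) apply it to a cardinality-constrained subproblem. Studying a partition two parts at a time is familiar from work on consecutive partitions; see Chakravarty et al. (1982) and Hwang and Rothblum (1996).

In Section 4, the closed-form upper bound and its parameterization are those of Gao et al. (2021). The first step of our derivation is a version of the Lagrangian relaxation in their Lemma F.1 and Appendix Q. Our contribution there is the trapezoid step and the proof of the scalar inequality. Rounding the states of a dynamic program is the usual route to an FPTAS; see Ibarra and Kim (1975), Woeginger (2000) and, for assortment problems, Désir et al. (2022).

### 1.3 Organization

Section 2 recalls the model. Section 3 proves the main theorem. Sections 4 and 5 treat pricing and the space constraint, and Section 6 concludes.

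## 2. Multinomial Logit Model with Impatient Customers

There are products $\mathcal N=\{1,\dots,n\}$ and stages $\mathcal M=\{1,\dots,m\}$. A solution is a sequence $(S_1,\dots,S_m)$ of pairwise disjoint, possibly empty, subsets of $\mathcal N$. We write $\mathcal F$ for the set of solutions.

Product $i$ has a preference weight $v_i>0$ and a Gumbel utility $U_i$ with location $\log v_i$ and scale one. The outside option has a Gumbel utility $U_0$ with location zero and scale one. The customer has a patience level $Y\in\mathcal M$, and $\lambda_k=\mathbb P\{Y\ge k\}$ satisfies $1=\lambda_1\ge\dots\ge\lambda_m>0$. All of these random variables are independent. The customer inspects $S_1,\dots,S_Y$ in turn. At the first stage containing a product with utility above $U_0$, she buys the best product of that stage. If there is no such stage, she buys nothing.

Let $V(S)=\sum_{i\in S}v_i$. For a given solution, put
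$$D_k=1+V(S_1)+\dots+V(S_k),\qquad D_0=1.$$
For completeness, we derive the choice probabilities of Gao et al. (2021), using the standard passage from Gumbel to exponential variables.

**Theorem 2.1 (Choice Probabilities)** *Product $i\in S_k$ is purchased with probability $\lambda_kv_i/(D_{k-1}D_k)$.*

*Proof:* The variables $X_j=e^{-U_j}$ are independent exponentials with rates $v_j$, where $v_0=1$. Product $i$ is purchased when $Y\ge k$, $X_i$ is the smallest variable in stage $k$, and $X_i<X_0<X_j$ for all $j$ in earlier stages. Integrating over $X_i=t$ and $X_0=s$ gives
$$\lambda_k\int_0^\infty v_i\,e^{-V(S_k)t}\int_t^\infty e^{-D_{k-1}s}\,ds\,dt=\frac{\lambda_kv_i}{D_{k-1}D_k}.\qquad\blacksquare$$

## 3. Unconstrained Assortment Optimization

Let $r_i>0$ be the revenue of product $i$, indexed so that $r_1\ge\dots\ge r_n$, and let $W(S)=\sum_{i\in S}r_iv_i$. By Theorem 2.1, the expected revenue of a solution is
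$$\Pi=\sum_k\frac{\lambda_kW(S_k)}{D_{k-1}D_k}.\tag{1}$$
The ASSORTMENT problem is to maximize $\Pi$ over $\mathcal F$.

**Optimality of Revenue-Ordered Assortments:**

**Theorem 3.1 (Optimal Revenue-Ordered Assortments)** *There are thresholds $+\infty=t_1\ge t_2\ge\dots\ge t_{m+1}$ such that the assortments $S_k=\{i\in\mathcal N:t_{k+1}\le r_i<t_k\}$, $k\in\mathcal M$, are optimal for the* ASSORTMENT *problem.*

We state the key step for an arbitrary set of products, because we use it again in Section 5.

**Lemma 3.2 (Ordered Partitions)** *Let $B\subseteq\mathcal N$ and $\lambda_1\ge\dots\ge\lambda_K\ge0$. Among the partitions $(S_1,\dots,S_K)$ of $B$ into possibly empty stages, some maximizer of (1) satisfies $r_i>r_j$ whenever $i$ is in an earlier stage than $j$.*

*Proof:* Take a maximizer with the smallest value of $\sum_kk\,|S_k|$. By transitivity, it suffices to consider $i\in S_k$ and $j\in S_\ell$, where $k<\ell$ and all stages between $k$ and $\ell$ are empty.

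Pool the two stages into $P=S_k\cup S_\ell$, and consider offering $S\subseteq P$ in stage $k$ and $P\setminus S$ in stage $\ell$. This leaves $D_0,\dots,D_{k-1}$ and $D_\ell,\dots,D_K$ unchanged, and the empty stages still contribute zero. Hence only terms $k$ and $\ell$ of (1) change. Both have the factor $D_{k-1}+V(S)$ in the denominator, so their sum is
$$f(S)=\frac{a\,W(S)+a_0}{D_{k-1}+V(S)},\qquad\text{where}\quad a=\frac{\lambda_k}{D_{k-1}}-\frac{\lambda_\ell}{D_\ell}\ge0,\quad a_0=\frac{\lambda_\ell W(P)}{D_\ell}.$$
Let $z=f(S_k)$. Clearing the denominator, $f(S)-z$ has the same sign as
$$a_0-zD_{k-1}+\sum_{h\in S}v_h\,(a\,r_h-z).$$
This expression is zero at $S=S_k$. It is nonpositive at $S=S_k\setminus\{i\}$ by optimality. It is negative at $S=S_k\cup\{j\}$ by optimality and our tie-breaking rule. Therefore $a\,r_i\ge z>a\,r_j$, and since $a\ge0$, we get $r_i>r_j$. ∎

**Proof of Theorem 3.1:** Put the unoffered products in an extra stage with $\lambda_{m+1}=0$. This identifies $\mathcal F$ with the partitions of $\mathcal N$ into $m+1$ stages and does not change (1). Take the optimal partition from Lemma 3.2. For $k=0,\dots,m$, let $t_{k+1}$ be the smallest revenue in $S_1\cup\dots\cup S_k$, or $+\infty$ if this set is empty. These thresholds are nonincreasing, and the lemma gives $S_1\cup\dots\cup S_k=\{i:r_i\ge t_{k+1}\}$. Taking successive differences proves the theorem. ∎

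For adjacent stages, the ratio $z/a$ is the threshold that Gao et al. (2021) define explicitly. Our argument never needs to evaluate it.

**Finding an Optimal Sequence of Revenue-Ordered Assortments:**

Their algorithm now follows. By Theorem 3.1, we need only cut the list $1,\dots,n$ into consecutive blocks. Write $[j]=\{1,\dots,j\}$, set $J_{m+1}\equiv0$, and for $j=0,\dots,n$ let
$$J_k(j)=\max_{j\le p\le n}\left\{\frac{\lambda_k\,\big(W([p])-W([j])\big)}{(1+V([j]))\,(1+V([p]))}+J_{k+1}(p)\right\}.$$
The optimal revenue is $J_1(0)$, and the recursion takes $O(mn^2)$ operations.

## 4. Joint Pricing and Assortment Optimization

Now the prices are also decisions. At price $p_i\in\mathbb R$, product $i$ has revenue $p_i$ and preference weight $v_i=e^{\alpha_i-\beta p_i}$. Here $\alpha_i\in\mathbb R$, and the price sensitivity $\beta>0$ is common to all products. Let $\pi^*$ be the supremum of the expected revenue over all prices and all solutions in $\mathcal F$. Put $A=\sum_{i\in\mathcal N}e^{\alpha_i-1}$, and let $\omega>0$ solve $\omega e^\omega=A$.

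**Theorem 4.1 (87.8% Approximation)** *Offering every product in the first stage at the price $(1+\omega)/\beta$ earns at least $0.878\,\pi^*$.*

By rescaling prices, we may take $\beta=1$. The next lemma bounds $\pi^*$ for any number of stages.

**Lemma 4.2 (Trapezoid Bound)** *If $\beta=1$, then $\pi^*\le s^2A+2(s-1-\log s)$ for every $s\in(0,1)$.*

*Proof:* Fix prices and a solution, and let $q_k=1/D_k$. Raising the negative prices to zero removes the negative contributions to the revenue and does not decrease any $q_k$. So we may assume that all prices are nonnegative. Since $\lambda_k\le1$,
$$\Pi\le\sum_{k\in\mathcal M}\sum_{i\in S_k}q_{k-1}q_k\,v_i\,p_i.$$
Let $\theta_k=\log(q_{k-1}/s)+\log(q_k/s)$. The inequality $y\le e^{y-1}$, applied at $y=p_i-\theta_k$, gives
$$q_{k-1}q_k\,v_i\,(p_i-\theta_k)\le q_{k-1}q_k\,e^{\alpha_i-1-\theta_k}=s^2e^{\alpha_i-1}.$$
Summing over the offered products and using $q_{k-1}q_kV(S_k)=q_{k-1}-q_k$, we obtain
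$$\Pi\le s^2A+\sum_{k\in\mathcal M}(q_{k-1}-q_k)\Big(\log\frac{q_{k-1}}s+\log\frac{q_k}s\Big)\overset{(a)}{\le}s^2A+2\int_{q_m}^1\log\frac qs\,dq\overset{(b)}{\le}s^2A+2\int_s^1\log\frac qs\,dq.$$
Step $(a)$ holds because the trapezoid rule underestimates the integral of a concave function. Step $(b)$ holds because the integrand is negative below $s$ and positive above it. The last integral equals $s-1-\log s$. ∎

**Proof of Theorem 4.1:** At the price $1+\omega$, the products have total weight $Ae^{-\omega}=\omega$. The proposed solution thus earns $(1+\omega)\frac{\omega}{1+\omega}=\omega$. Write $A=x(1+x)$ with $x>0$. Lemma 4.2 with $s=1/(1+x)$ gives
$$\pi^*\le u(x):=2\log(1+x)-\frac x{1+x}.$$
It remains to check that $\omega e^\omega=x(1+x)$ implies $\omega\ge0.878\,u(x)$. We prove this scalar inequality in Appendix A. ∎

## 5. Assortment Optimization under a Space Constraint

We return to the fixed revenues of Section 3. Product $i$ now takes up $c_i\ge0$ units of space, and $b\ge0$ units are available. The CAPACITATED problem is to maximize (1) over the solutions in $\mathcal F$ that satisfy $\sum_k\sum_{i\in S_k}c_i\le b$.

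The case $n=1$ is trivial, so assume $n\ge2$. Let $v_{\min},v_{\max}$ be the extreme values of $v_i$, and let $w_{\min},w_{\max}$ be those of $r_iv_i$. Put
$$L_v=\log\frac{nv_{\max}}{v_{\min}},\qquad L_w=\log\frac{nw_{\max}}{w_{\min}},\qquad L_z=\log\frac{nw_{\max}\max\{1,nv_{\max}\}}{\lambda_mw_{\min}}.$$
As in Gao et al. (2021), we count rounding to a geometric grid as one operation.

**Theorem 5.1 (FPTAS under a Space Constraint)** *For $n\ge2$ and $\epsilon\in(0,1)$, a $(1-\epsilon)$-approximate solution to the* CAPACITATED *problem can be found in $O(n^3m^2\epsilon^{-4}L_v^2L_wL_z)$ operations.*

The bound in their Theorem 5.2 has $n^4m^3$ in place of $n^3m^2$ and is otherwise the same.

*Proof:* Call a solution *ordered* if products in earlier stages have smaller indices. Repartitioning the offered products does not change the space they use. Hence, by Lemma 3.2, some optimal solution is ordered. We build ordered solutions by scanning the products once.

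*The graph.* Let $\eta=\epsilon/5$. Write $\lceil\cdot\rceil_\rho$ and $\lfloor\cdot\rfloor_\rho$ for rounding up and down to an integer power of $1+\rho$, with zero left unchanged. A node $(j,k,d,y,x,z)$ records that $j$ products have been scanned and that stage $k$ is being filled. The other four entries are running estimates of $D_{k-1}$, $D_k$, $W(S_k)$ and the revenue from the completed stages.

The graph consists of the nodes reachable from the source $(0,1,1,1,0,0)$. Nodes with $k=m+1$ are terminal. Every other node has up to three outgoing arcs, the first two of which require $j<n$.

- **Skip** product $i=j+1$. This arc has length $0$ and leads to $(i,k,d,y,x,z)$.
- **Offer** product $i=j+1$. This arc has length $c_i$ and leads to $(i,k,d,\lceil y+v_i\rceil_{\eta/n},\lfloor x+r_iv_i\rfloor_{\eta/n},z)$.
- **Close** stage $k$. This arc has length $0$ and leads to $(j,k+1,\lceil y\rceil_\eta,y,0,\lfloor z+\lambda_kx/(dy)\rfloor_{\eta/m})$.

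The graph is acyclic because each arc increases $j+k$. A path from the source to a terminal node describes an ordered solution, and its length is the space used. Every ordered solution arises from such a path.

*Accuracy.* A running sum of nonnegative terms that is rounded at most $N$ times with $\rho=\eta/N$ is off by a factor of at most $(1+\eta/N)^N\le e^\eta$. Thus, on any path, just before stage $k$ is closed,
$$D_k\le y\le e^\eta D_k,\qquad D_{k-1}\le d\le e^{2\eta}D_{k-1},\qquad e^{-\eta}W(S_k)\le x\le W(S_k).$$
So $\lambda_kx/(dy)$ lies between $e^{-4\eta}$ times the $k$th term of (1) and that term itself. Rounding $z$ loses at most another factor of $e^\eta$. At the terminal node, therefore,
$$e^{-\epsilon}\,\Pi\le z\le\Pi.\tag{2}$$

*The algorithm.* Compute shortest paths from the source. Among the terminal nodes at distance at most $b$, choose one with the largest $z$, and return the solution described by its shortest path. This solution is feasible. The path of an optimal ordered solution ends at one of the eligible nodes. Applying (2) to both paths shows that the returned solution earns at least $e^{-\epsilon}\ge1-\epsilon$ times the optimum.

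*Running time.* Apart from their initial values, the estimates satisfy
$$d,y\in\big[1+v_{\min},\,e^{2\eta}(1+nv_{\max})\big],\qquad x\in\big[e^{-\eta}w_{\min},\,nw_{\max}\big],\qquad z\in\Big[\frac{e^{-\epsilon}\lambda_mw_{\min}}{(1+nv_{\max})^2},\,nw_{\max}\Big].$$
Each of $L_v,L_w,L_z$ is at least $\log2$. Hence $d,y,x,z$ take $O(L_v/\epsilon)$, $O(nL_v/\epsilon)$, $O(nL_w/\epsilon)$ and $O(mL_z/\epsilon)$ values, respectively. There are $O(nm)$ pairs $(j,k)$ and at most three arcs per node. Shortest paths in an acyclic graph take linear time, which gives the stated bound. ∎

## 6. Conclusions

Revenue ordering holds in this model because the boundary between two successive stages enters the expected revenue through a single denominator. The same fact lets the FPTAS scan the products in a fixed order. For pricing with a common sensitivity, the stages form a trapezoid sum, which one integral bounds regardless of their number.

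We have not revisited the other results of Gao et al. (2021), such as the convex formulation of pricing for fixed assortments or the tightness of the 87.8% guarantee. Our argument also does not extend to a separate capacity for each stage, since redividing two stages may then be infeasible.

## Appendix A: The Scalar Inequality in Theorem 4.1

Besides rational arithmetic, the proof uses only the numerical bounds $\log59.5<4.086$ and $\log551.4>6.3124$.

**Lemma A.1** *Let $x>0$ and $u(x)=2\log(1+x)-\frac x{1+x}$. If $\omega e^\omega=x(1+x)$, then $\omega\ge0.878\,u(x)$.*

*Proof:* Put $\gamma=0.878$, $\delta=1-\gamma$ and $g(x)=x/(1+\delta x)$. We have $u(0)=0$ and $u'(x)=(1+2x)/(1+x)^2>0$. Since $te^t$ is increasing for $t>0$, it suffices to show that
$$h(x)=\log\frac{x(1+x)}{\gamma\,u(x)}-\gamma\,u(x)$$
is positive for $x>0$. Note that $h(0^+)=-\log\gamma>0$. Also, $h'=u'\,(1/g-1/u)$, so $h'$ has the sign of $u-g$.

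The function $u-g$ vanishes at zero, and
$$(u-g)'(x)=\frac{x\,\big(2\delta+(\delta^2+4\delta-1)\,x+2\delta^2x^2\big)}{(1+x)^2(1+\delta x)^2}.$$
By Rolle's theorem, $u-g$ has at most two positive zeros. It is positive for small $x>0$ and for large $x$. It is negative at $x_0=58.5$, because
$$u(x_0)<2(4.086)-0.983=7.189<g(x_0)=\frac{58.5}{8.137}<7.1894.$$
Hence $u-g$ has exactly two positive zeros $x_1<x_0<x_2$. The function $h$ increases on $(0,x_1)$, decreases on $(x_1,x_2)$ and increases afterward. We therefore need only $h(x_2)>0$.

Since $u(x_2)=g(x_2)$, we have $h(x_2)=H(x_2)$, where
$$H(x)=\log\frac{(1+x)(1+\delta x)}\gamma-\gamma\,g(x),\qquad H'(x)=\frac1{1+x}+\frac{\delta(1+\delta x)-\gamma}{(1+\delta x)^2}.$$
As $\delta(1+\delta x_0)>0.99>\gamma$, the function $H$ increases on $[x_0,\infty)$. Thus
$$h(x_2)>H(x_0)>\log551.4-0.878\cdot7.1894>6.3124-6.3123>0.\qquad\blacksquare$$
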